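# How Slowly Privacy Noise Averages Out in Personalized Peer-to-Peer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $N$ agents each add their own privacy noise, the error of a shared estimate normally decreases like $N^{-1/2}$. We show that this fails in the graph-regularized framework of Bellet, Guerraoui, Taziki and Tommasi. On every connected graph of bounded degree, no private protocol estimates the average of $N$ optimal personal models at any polynomial rate, however much the agents interact. We determine the optimal rate on every such graph, up to a constant in the exponent. It is $\exp(-\Theta((\log N)^{1/(d+1)}))$ on $d$-dimensional tori and $(\log N)^{-\Theta(1)}$ on expanders. Under weak regularization the obstruction reaches the agents' own models: on an $n$-vertex expander, their error can exceed that of a trusted curator by a factor $n^{1/4}$, up to logarithms. Neither effect occurs for linear losses.

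## 1 Introduction

A person who has just installed a health application has no records from which to learn a model. In a peer-to-peer system, this newcomer can start from the average of the personal models of similar users. Those users protect their records by perturbing what they send. Since their perturbations are independent, one expects the newcomer to do better by consulting more of them.

This expectation is correct at both ends of the personalization spectrum. If users learn in isolation, each can publish an unbiased private copy of its model, and averaging $N$ copies divides the error by $\sqrt N$. The same gain is available if they learn one global model (Lowy and Razaviyayn, 2023).

Bellet et al. (2018) interpolate between these two ends by coupling the personal models along a similarity graph. They bound the excess objective of a private coordinate descent algorithm. With $m$ records per agent and budget $\epsilon$, their bound gives a model error of about $1/(m\epsilon)$. This guarantee does not improve with the number of agents, and it deteriorates as the regularization weakens.

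We ask whether a better protocol can remove these two limitations, and we obtain three results. First, on any connected graph of bounded degree, consulting $N$ agents reduces the newcomer's worst-case error by a factor of at most $\exp(O(\sqrt{\log N}))$. The precise limit depends on how fast balls grow in the graph. Second, a purely private protocol attains this limit up to a constant in the exponent. Third, the agents' own models must suffer a polynomial dependence on the regularization, and we identify its exponent on expanders.

Section 2 fixes the model and Section 3 states the results. Section 4 compares them with earlier work, and Section 5 evaluates them on standard networks. All proofs are in the supplementary material.

## 2 Private Personalized Learning on a Graph

### 2.1 Problem Setting

The $n\ge2$ agents are the vertices of a connected graph with adjacency matrix $W$ and degrees $d_i\le\Delta$, where $\Delta\ge2$. Let $D=\mathrm{diag}(d_i)$ and $P=D^{-1}W$. The ball $B(i,r)$ of radius $r$ around $i$ satisfies
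$$\min(r+1,n)\le|B(i,r)|\le\Delta^{r+1}.$$

Agent $i$ holds a dataset $S_i$ of $m$ records, with empirical loss $f_i(\theta)=\frac1m\sum_{z\in S_i}\ell(\theta;z)$ for $\theta\in\mathbb R^p$. We call $\ell$ *admissible* if it is convex and differentiable in $\theta$, with $\|\nabla\ell\|\le1$.

### 2.2 Objective Function

For equal confidences, the objective of Bellet et al. (2018) is
$$\mathcal Q(\Theta)=\frac12\sum_{i<j}W_{ij}\|\Theta_i-\Theta_j\|^2+\mu\sum_i d_i\big(f_i(\Theta_i)+\lambda\|\Theta_i\|^2\big),$$
with $\mu,\lambda>0$. Put $q=2\mu\lambda$, $\gamma=1/(1+q)$ and $H=(1+q)I-P$. The minimizer $\Theta^\star$ is the unique solution of
$$(H\Theta^\star)_i+\mu\nabla f_i(\Theta_i^\star)=0\quad\text{for all }i.\tag{1}$$

The matrix $\Gamma=H^{-1}=\sum_{t\ge0}\gamma^{t+1}P^t$ is nonnegative and its rows sum to $1/q$. Since $d_i\Gamma_{ij}=d_j\Gamma_{ji}$, its column sums lie in $[1/(\Delta q),\Delta/q]$. The series also gives
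$$\Gamma_{ij}\ge\gamma(\gamma/\Delta)^{\mathrm{dist}(i,j)},\qquad\sum_{j:\,\mathrm{dist}(i,j)\ge t}\Gamma_{ij}\le\gamma^t/q.\tag{2}$$

Suppose an agent without data links, with equal weights, to a set $J$ of $N\ge2$ agents. Given their models, its optimal model is $\bar\Theta_J=\frac1N\sum_{i\in J}\Theta_i^\star$. We study two errors:

- the **newcomer error** $\mathbb E\|\hat\theta-\bar\Theta_J\|$;
- the **personal error** $\frac1n\sum_i\mathbb E\|\hat\Theta_i-\Theta_i^\star\|$.

### 2.3 Privacy Model

We keep the eavesdropping model of the source paper. A protocol may use any finite number of messages. Each message is computed from the sender's dataset, its own independent coins and the transcript so far. The transcript $\Pi$ contains all messages and all public randomness, including wake-up times.

A protocol is $(\epsilon,\delta)$-*private* if changing one record of one agent, from $S$ to $S'$, always gives
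$$\mathbb P_S(\Pi\in E)\le e^\epsilon\,\mathbb P_{S'}(\Pi\in E)+\delta\quad\text{for all events }E.$$
The newcomer's output is any randomized function of $\Pi$. Agent $i$'s output is any randomized function of its *view* $(\Pi,S_i)$, and need not be published.

Throughout, $0<\epsilon\le1$, $m\epsilon\ge3$ and $0\le\delta\le\epsilon/n^2$. We write
$$\nu=\lfloor1/\epsilon\rfloor,\qquad s=\nu/m.$$
Thus $s$ is within a factor two of $1/(m\epsilon)$, the noise level of a single agent.

The following baselines use standard mechanisms. Let $\|\Gamma\|_\bullet$ be the largest Euclidean norm of a row or column of $\Gamma$.

**Proposition 1 (Baselines).** *There is $C=C(\Delta,\mu,p)$ such that:*

*(a) For linear admissible losses, an $(\epsilon,0)$-private protocol has newcomer error at most $Cs/(q\sqrt N)$ and personal error at most $Cs\|\Gamma\|_\bullet$.*

*(b) For any admissible loss, a trusted curator can privately achieve newcomer error $Cs/(qN)$ and, if $\delta>0$, personal error $Cs\|\Gamma\|_\bullet\sqrt{\log(1/\delta)}$.*

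## 3 Limits of Private Collaboration

### 3.1 Lower Bound for a Newcomer

The rate depends on the graph through one number. The **critical radius** $r^\star=r^\star(J)$ is the least integer $r\ge1$ such that
$$r\,|B(i,r)|>\log N\quad\text{for at least }e^{-r}N\text{ agents }i\in J.$$
Connectivity implies $r^\star\le\lceil\sqrt{\log N}\rceil$.

Our hard instances use Huber regression:
$$\ell(\theta;x,y)=s\,h\big((x^\top\theta-y)/s\big),\qquad h'(t)=\max(-1,\min(1,t)),\qquad\|x\|_1\le1.\tag{3}$$
Its gradients have $\ell_1$-norm at most one. On the datasets we construct, every $f_i$ has a $3$-Lipschitz gradient. These instances therefore satisfy the assumptions of Bellet et al. (2018).

**Theorem 1 (No polynomial gain from averaging).** *There are $C,N_0$, depending only on $\Delta,\mu,\lambda$, with the following property. For every graph as above, every $p\ge1$, every $J$ with $N\ge N_0$ and every $(\epsilon,\delta)$-private protocol for the loss (3), there are datasets on which*
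$$\mathbb E\|\hat\theta-\bar\Theta_J\|\ge s\,e^{-Cr^\star}.$$

In particular, the error is at least $s\exp(-O(\sqrt{\log N}))$ on every such graph.

The idea is as follows. If one agent's data set a curvature and its neighbor's data set a slope, nearby optimal models contain the product of the two. The model of an agent $i$ thus contains a bilinear form whose rank is proportional to $|B(i,r)|$. Any private transcript has correlation only $\exp(-\Omega(r|B(i,r)|))$ with a suitable fine oscillation of this form. A jump in the curvature of agent $i$'s loss converts that hidden oscillation into a bias. The biases can be aligned across the network, so they survive averaging.

**Remark 1.** The Huber width $s$ makes the constants independent of $m$ and $\epsilon$. For width one, the same construction applies with $\mu s$ in place of $\mu$ and $q$ unchanged. The constants then also depend on $s$.

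### 3.2 A Matching Private Scheme

**Theorem 2 (Matching upper bound).** *There are $c,C>0$, depending only on $\Delta,\mu,\lambda,p$, with the following property. For every graph as above, every $J$ and every admissible loss, some $(\epsilon,0)$-private protocol satisfies, on all datasets,*
$$\mathbb E\|\hat\theta-\bar\Theta_J\|\le C\,s\,e^{-cr^\star}.$$

The protocol has two stages.

- *Pilot stage:* noisy local updates locate each $\Theta_i^\star$ to within $O(s)$.
- *Correction stage:* agent $i$ considers a quantized, non-private refinement of the pilot in a ball around itself. This refinement is never run. Agent $i$ guesses its transcript, and each agent in the ball privately reports the probability that it would have sent its part of the guess. The product of the reports yields an unbiased estimate of the refinement.

A ball of radius $t$ reduces the bias by a factor $e^{-\Omega(t)}$ and multiplies the variance by $e^{O(t|B(i,t)|)}$. Averaging over $N$ agents absorbs this variance for $t$ up to a constant multiple of $r^\star$.

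### 3.3 The Agents' Own Models

When $q$ is small, each personal model is itself an average over many agents, and it inherits their bias.

**Theorem 3 (Weak regularization).** *There are $C,n_0$, depending only on $\Delta,\mu$, with the following property. Let $n\ge n_0$, $p\ge2$ and $0<q\le1$, and let $r^\star$ be the critical radius of the set of all agents. Every $(\epsilon,\delta)$-private protocol for the loss (3) has, on some datasets, personal error at least*
$$s\,q^{-1/2}e^{-Cr^\star}.$$

This holds even though each agent may fine-tune on its raw data. A standard noisy gradient method shows that the power $q^{-1/2}$ is correct whenever $\operatorname{tr}\Gamma=O(n)$.

**Proposition 2.** *For $\delta>0$ and any admissible loss, some $(\epsilon,\delta)$-private protocol has personal error at most*
$$C(\Delta,\mu,p)\,s\,q^{-1/2}\sqrt{\log(1/\delta)\operatorname{tr}(\Gamma)/n}.$$

## 4 Related Work

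**Private learning without a trusted server.** Lowy and Razaviyayn (2023) and Gao et al. (2024) obtain optimal rates for one global model under the same kind of privacy constraint. Those rates improve polynomially with the number of parties. Liu et al. (2022) explain the benefit of mean-regularized personalization by noise reduction and analyze it for mean estimation. Yakimenka et al. (2025) study private personalized mean estimation on graphs. Theorem 1 shows that polynomial noise reduction does not extend to general convex losses under graph regularization. We know of no earlier lower bound of this kind.

**Private computation on several parties' data.** Independent inputs remain independent given a transcript. McGregor et al. (2010) combine this fact with a Fourier argument to prove that two-party inner products are hard. Kairouz et al. (2014) use it to identify optimal protocols for one-bit inputs. Our Lemma 2 follows this line, with a continuous form of the inner-product extractor bound of Chor and Goldreich (1988).

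For Lipschitz statistics of pairs of users, polynomial rates are achievable (Bell et al., 2020; Ghazi et al., 2023). In our problem the objective has only pairwise terms, but its minimizer contains interactions of every order. The rate comes from balancing their size against the cost of observing them.

**Nonsmooth functionals.** Lower bounds through two indistinguishable priors are classical (Lepski et al., 1999; Cai and Low, 2011). Issartel (2026) develops this method under local privacy, for functionals of a common distribution. Here an agent could evaluate any function of its own data before adding noise, so the hardness has to come from the coupling between agents.

**Ingredients of the protocol.** Quantization at geometrically shrinking scales goes back to Tsitsiklis and Luo (1987). Guessing a transcript is a standard device in communication complexity. Products of unbiased private reports are used in subgraph counting (Eden et al., 2023).

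## 5 Examples

**Newcomer error.** On a $d$-dimensional torus, $|B(i,r)|\asymp\min(r^d,n)$. On an expander, balls grow exponentially until they contain half the graph. For fixed $\Delta,\mu,\lambda,p$ and large $N$, Theorems 1 and 2 give the following rates, in units of $s$.

| Network | Optimal peer-to-peer error | Linear losses | Trusted curator |
|---|---|---|---|
| Ring | $\exp(-\Theta(\sqrt{\log N}))$ | $O(N^{-1/2})$ | $O(N^{-1})$ |
| $d$-dimensional torus | $\exp(-\Theta((\log N)^{1/(d+1)}))$ | $O(N^{-1/2})$ | $O(N^{-1})$ |
| Expander | $(\log N)^{-\Theta(1)}$ | $O(N^{-1/2})$ | $O(N^{-1})$ |

Better-connected graphs are worse for this task, because more agents have an appreciable influence on each model.

**Personal error.** Take a regular graph whose random walk has spectral gap $g>0$. Diagonalizing $P$ gives
$$\|\Gamma\|_\bullet^2\le\frac1{nq^2}+\frac1{g^2},\qquad\frac{\operatorname{tr}\Gamma}n\le\frac1{nq}+\frac1g.$$
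Fix $g$, and let $n^{-1/2}\le q\le1$, $p\ge2$ and $\delta>0$. The optimal personal error is then $s/\sqrt q$, up to factors polynomial in $\log(n/\delta)$. In contrast, linear losses allow $O(s)$, and a curator achieves $O(s\sqrt{\log(1/\delta)})$ for every admissible loss. At $q=n^{-1/2}$ the gap is $n^{1/4}$, up to logarithms.

## 6 Conclusion

In private graph-regularized learning, the possible gain from averaging is subpolynomial and is determined by the growth of balls. Bellet et al. (2018) suggested secure computation as a route to higher accuracy. Our results show that some such change of trust model is necessary for a polynomial worst-case gain under their assumptions on the loss.

The bounds are asymptotic, concern distances between models, and match only up to constants in the exponent. The lower bounds use a small $\delta$ and a loss whose second derivative jumps. We make no claim about the optimal rate for analytic losses such as the logistic loss.

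# SUPPLEMENTARY MATERIAL

## A Proofs

We use the Laplace and Gaussian mechanisms, basic composition and group privacy (Dwork and Roth, 2014). Group privacy says that changing $\nu$ records turns the parameters $(\epsilon,\delta)$ into $(\nu\epsilon,\nu e^{\nu\epsilon}\delta)$.

### A.1 Proof of Proposition 1

The following comparison principle is used throughout.

**Lemma 1.** *Let $\phi_i:\mathbb R^p\to\mathbb R^p$ be monotone maps, and write $\phi(\xi)=(\phi_i(\xi_i))_i$. If $H\xi+\phi(\xi)=0$ and $H\xi'+\phi(\xi')=g$, then $\|\xi'_i-\xi_i\|\le\sum_j\Gamma_{ij}\|g_j\|$.*

*Proof.* Put $e_i=\|\xi_i'-\xi_i\|$. Subtract the $i$-th equations and take the inner product with $\xi_i'-\xi_i$. Monotonicity gives $(He)_i\le\|g_i\|$, which also holds when $e_i=0$. Multiply by the nonnegative matrix $\Gamma$. ∎

For (a), each agent publishes its constant gradient with Laplace noise of scale $2\sqrt p/(m\epsilon)$ per coordinate. Applying $-\mu\Gamma$ gives an unbiased estimate of $\Theta^\star$ with the stated personal error. In the newcomer's estimate, the noise of agent $j$ has weight $\frac\mu N\sum_{i\in J}\Gamma_{ij}$. These weights sum to $\mu/q$ and are at most $\mu\Delta/(qN)$. Their squares therefore sum to at most $\mu^2\Delta/(q^2N)$.

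For (b), Lemma 1 shows that changing a record of agent $j$ moves $\Theta_i^\star$ by at most $2\mu\Gamma_{ij}/m$. Hence $\bar\Theta_J$ has Euclidean sensitivity at most $2\mu\Delta/(qmN)$, and $\Theta^\star$ at most $2\mu\|\Gamma\|_\bullet/m$. Apply the Laplace mechanism to the first and the Gaussian mechanism to the second. ∎

### A.2 Proof of Theorem 1

It suffices to take $p=1$, padding the features with zeros otherwise. To reuse the construction later, we define $H,\Gamma,\gamma$ in this subsection with a parameter $\bar q$ in place of $q$. For Theorem 1, $\bar q=q$.

Put $r=r^\star$ and $\tau=e^{-Kr}$. The constants $c,C$ depend only on $\Delta$, $\mu$ and positive upper and lower bounds for $\bar q$. They do not depend on $K$. We choose the constant $K$ large and then $N_0$ large. Since $r\le\lceil\sqrt{\log N}\rceil$, we have $\tau=N^{-o(1)}$.

**Gadgets.** Let $R$ be the least integer with $\gamma^R\le\tau^7$. Among the agents $o\in J$ with $r|B(o,r)|>\log N$, choose a maximal set $\mathcal O$ of *centers* at pairwise distances at least $R+2r+2$. Then
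$$|\mathcal O|\ge e^{-r}N\Delta^{-(R+2r+2)}\ge\tau^CN.\tag{4}$$

Fix a constant integer $R_0\ge3$ with $\gamma^{R_0-1}/\bar q\le\gamma^2/(2\Delta)$. For each center $o$, choose a maximal subset $\{o,i_1,\dots,i_k\}$ of $B(o,r)$ with pairwise distances at least $R_0$. Choose a neighbor $j_l$ of each $i_l$. These $2k+1$ distinct agents form the *gadget* $U_o$, where $k$ may depend on $o$.

Different gadgets are at distance at least $R$. Maximality gives $k+1\ge|B(o,r)|/\Delta^{R_0}$, and $|B(o,r)|>(\log N)/r$ tends to infinity with $N$. Hence
$$r(k-1)\ge c\log N,\qquad|U_o|\le\Delta^{r+2}\le1/\tau.\tag{5}$$

**Datasets.** Let $\eta=\min(\mu,\bar q)/4$. For $a_l,b_l\in[0,\tau]$ and a threshold $|u_o|\le2$, define the nondecreasing functions
$$\phi_{i_l}(x)=a_lx,\qquad\phi_{j_l}(x)=-b_l,\qquad\phi_o(x)=\eta(x-u_o)_+.$$
Set $\phi_i=0$ outside the gadgets. Let $\xi$ solve
$$H\xi+\phi(\xi)=0.\tag{6}$$
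After multiplication by $D$, this is the optimality condition of a strongly convex function, so it has a unique solution. Lemma 1 with $\xi'=0$ gives $\|\xi\|_\infty\le\max(\tau,2\eta)/\bar q\le1/2$.

We realize (6) with the loss (3). A *block* $(x,y)$ consists of $\nu$ copies of the record $(x,sy)$. After substituting $\Theta=s\xi$ in (1) and dividing by $s$, a block contributes $\mu x\,h'(x^\top\xi_i-y)$. Put $x_0=\sqrt{\eta/\mu}\le1/2$ and assign:

- to $i_l$, the block $(\sqrt{a_l/\mu},\,0)$;
- to $j_l$, the block $(b_l/\mu,\,2)$;
- to $o$, the blocks $(x_0,\,1+x_0u_o)$ and $(x_0,\,-2)$.

All remaining records are $(0,0)$. For $|\xi_i|\le1$, the total contribution at agent $i$ is exactly $\phi_i(\xi_i)$. Thus $\Theta^\star=s\xi$ when $\bar q=q$.

Each gadget is parametrized by $(\alpha,\beta)\in[0,1]^{2k}$ through
$$a_l=\tau^3\lfloor\alpha_l/\tau^2\rfloor,\qquad b_l=\tau^3\lfloor\beta_l/\tau^2\rfloor.$$
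These are within $\tau^3$ of $\tau\alpha_l$ and $\tau\beta_l$. Once the thresholds are fixed, each agent has finitely many possible datasets.

**One gadget in isolation.** Remove all other gadgets and set $\phi_o=0$. Equation (6) becomes $(H+A)\xi^0=b$, where $A$ is diagonal with entries $a_l$ at the $i_l$, and $b$ has entries $b_l$ at the $j_l$. We have $\|\xi^0\|_\infty\le\tau/\bar q$ and
$$\xi^0=\Gamma b-\Gamma A\Gamma b+(\Gamma A)^2\xi^0.$$
The row sums of $\Gamma$ are bounded, so $X:=\xi^0_o$ satisfies $|X-\Phi|\le C\tau^3$, where
$$\Phi=\tau\sum_l\Gamma_{oj_l}\beta_l-\tau^2\alpha^\top M\beta,\qquad M_{ll'}=\Gamma_{oi_l}\Gamma_{i_lj_{l'}}.$$
Write $\mathbf e(x)=\exp(\sqrt{-1}\,x)$, and set $\omega=\tau^{-5/2}$ and $\chi=\mathbf e(-\omega\Phi)$. Then
$$|\chi\,\mathbf e(\omega X)-1|\le C\sqrt\tau.\tag{7}$$

**Lemma 2 (The phase is hidden).** *Draw the parameters of one gadget uniformly and fix all other data. For any $(\epsilon,\delta)$-private protocol and any agent $i$,*
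$$\mathbb E\big|\mathbb E[\chi\mid\Pi,S_i]\big|\le N^{-2}+Ck\delta/\epsilon.$$

*Proof.* If $i\in\{i_l,j_l\}$, condition on $(\alpha_l,\beta_l)$. Otherwise condition on $(\alpha_1,\beta_1)$. By Jensen's inequality, it suffices to prove the bound for each value of this pair. Now $S_i$ is fixed and $k'=k-1$ pairs remain random. Call their coordinates $t_1,\dots,t_{2k'}$. They belong to distinct agents.

Given the past, the law of a message depends on the data only through its sender's dataset. By the chain rule, the density of $\Pi$ is therefore a product of factors, each involving at most one $t_j$. Densities exist because there are finitely many possible datasets. So the posterior density of $t$ given $\Pi$ is a product $\prod_j\varrho_j(t_j)$ of probability densities on $[0,1]$.

We first truncate these densities. Fix $t$. Let $\mathbb P$ be the law of $\Pi$, and let $\mathbb P'$ be its law when $t_j$ is resampled uniformly. For almost every $t$, the likelihood ratio $d\mathbb P/d\mathbb P'$ equals $\varrho_j(t_j)$. Resampling changes at most $\nu$ records. For $E=\{\varrho_j(t_j)>2e\}$, group privacy gives
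$$\mathbb P(E)\le e\,\mathbb P'(E)+e\delta/\epsilon\le\tfrac12\mathbb P(E)+e\delta/\epsilon.$$
Thus $\mathbb P(E)\le2e\delta/\epsilon$. By a union bound, replacing each $\varrho_j$ by $\varrho_j\mathbf 1\{\varrho_j\le2e\}$ changes the quantity to be bounded by at most $4ek\delta/\epsilon$.

After truncation, the conditional expectation has the form
$$\iint F(\alpha)G(\beta)\,\mathbf e(\tau^{-1/2}\alpha^\top M'\beta)\,d\alpha\,d\beta.$$
Here $M'$ is a $k'\times k'$ principal submatrix of $M$. Phases depending only on $\alpha$ or only on $\beta$ have been absorbed into $F$ and $G$, and $\|F\|_2^2,\|G\|_2^2\le(2e)^{k'}$. By Cauchy–Schwarz and Plancherel's theorem, the integral has modulus at most
$$(2e\sqrt{2\pi})^{k'}\,\tau^{k'/4}\,|\det M'|^{-1/2}.\tag{8}$$

By (2) and the choice of $R_0$, the matrix $(\Gamma_{i_lj_{l'}})$ has diagonal entries at least $\gamma^2/\Delta$ and off-diagonal row sums at most $\gamma^2/(2\Delta)$. By Gershgorin's theorem, all eigenvalues of its principal submatrices have modulus at least $\gamma^2/(2\Delta)$. Also $\Gamma_{oi_l}\ge\gamma(\gamma/\Delta)^r$. Hence $|\det M'|\ge e^{-Crk'}$.

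So (8) is at most $e^{-(K/4-C)rk'}$. By (5), this is at most $N^{-2}$ for large $K$. ∎

Applied to the empty protocol with $\delta=0$, the lemma also gives $|\mathbb E\chi|\le N^{-2}$.

Now fix deterministic weights $v_j\in[0,C]$ with $v_o\ge c$ at every center. Let $\xi^u$ solve (6) when only the gadget $U_o$ is present and its threshold is $u$. Define
$$Y^u=\sum_{j\in U_o}v_j\phi_j(\xi_j^u).$$

**Lemma 3 (The phase biases the solution).** *For uniform $(\alpha,\beta)$, some $u\in[-1,1]$ satisfies $|\mathbb E[(\chi-\mathbb E\chi)Y^u]|\ge c\tau^5$.*

*Proof.* Let $\Gamma^A=(H+A)^{-1}$. Lemma 1 gives $|\Gamma^A_{jo}|\le\Gamma_{jo}$, so $\eta|\Gamma^A_{oo}|\le1/4$. Substitution in (6) shows that
$$\xi_j^u=\xi_j^0-\Gamma^A_{jo}\,\phi_o(\xi_o^u),\qquad\phi_o(\xi_o^u)=\frac{\eta(X-u)_+}{1+\eta\Gamma^A_{oo}},$$
where $\xi^0$ still denotes the solution with $\phi_o=0$. Since $|X|\le1/2$, it follows that
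$$Y^u-Y^1=w\,(X-u)_+,\qquad w=\eta\,\frac{v_o-\sum_lv_{i_l}a_l\Gamma^A_{i_lo}}{1+\eta\Gamma^A_{oo}}.$$
The sum in the numerator is $O(\tau)$ because the column sums of $\Gamma$ are bounded. Thus $c\le w\le C$, and $w$ does not depend on $u$.

Fix a smooth function $\psi$ supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. For $g(x)=\psi(x)\mathbf e(\omega x)$, Taylor's formula gives
$$\mathbf e(\omega X)=\int_{-1}^1(X-u)_+\,g''(u)\,du,\qquad\int|g''|\le C\omega^2=C\tau^{-5}.$$
Multiply by $w(\chi-\mathbb E\chi)$ and take expectations. By (7),
$$\Big|\int_{-1}^1\mathbb E\big[(\chi-\mathbb E\chi)(Y^u-Y^1)\big]\,g''(u)\,du\Big|\ge(1-C\sqrt\tau-N^{-2})\,\mathbb Ew\ge c.$$
So for some $u$, the expectation inside the integral has modulus at least $c\tau^5$. Either this threshold or the threshold $1$ satisfies the lemma, after halving $c$. ∎

**Lemma 4 (Two priors).** *There are thresholds $u_o\in[-1,1]$ and two priors $\mathbb P_\pm$ on the gadget parameters such that:*

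*(i) for every $(\epsilon,\delta)$-private protocol and every agent, the two laws of its view are within total variation distance $C/N$;*

*(ii) for every center $o$, the solution $\xi$ with all gadgets present satisfies*
$$(\mathbb E_+-\mathbb E_-)\sum_{j\in U_o}v_j\phi_j(\xi_j)\ge c\tau^5.$$

*Proof.* For each gadget, take $u_o$ from Lemma 3. Put $Z_o=\frac12\mathrm{Re}\big(\mathbf e(\varphi)(\chi-\mathbb E\chi)\big)$, with the angle $\varphi$ chosen so that $2\mathbb E[Z_oY^{u_o}]\ge c\tau^5$. Then $|Z_o|\le1$ and $\mathbb EZ_o=0$. Under $\mathbb P_\pm$, draw the gadgets independently with densities $1\pm Z_o$.

With all other gadgets fixed, switching the sign of one gadget changes the law of a view by
$$\mathbb E\big|\mathbb E[Z_o\mid\Pi,S_i]\big|\le\mathbb E\big|\mathbb E[\chi\mid\Pi,S_i]\big|$$
in total variation. Switch the gadgets one at a time and apply Lemma 2. There are at most $N$ gadgets, with at most $n$ agents in total. The sum is thus at most $1/N+Cn\delta/\epsilon\le C/N$, which proves (i).

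For (ii), regard the other gadgets as a source term in the equation of the isolated gadget $U_o$. This source is bounded by $C$ and supported at distance at least $R$ from $U_o$. Lemma 1 and (2) give $|\xi_j-\xi_j^{u_o}|\le C\tau^7$ for $j\in U_o$. By (5), the sum in (ii) is therefore within $C\tau^6$ of $Y^{u_o}$. Finally,
$$(\mathbb E_+-\mathbb E_-)Y^{u_o}=2\mathbb E[Z_oY^{u_o}]\ge c\tau^5,$$
which dominates that error for large $K$. ∎

To finish the proof of Theorem 1, take $v_j=\sum_{i\in J}\Gamma_{ij}$. Then $v_j\le\Delta/q$, and $v_o\ge\Gamma_{oo}\ge\gamma$ because $o\in J$. Since $\xi=-\Gamma\phi(\xi)$,
$$\bar\xi:=\bar\Theta_J/s=-\frac1N\sum_{o\in\mathcal O}\sum_{j\in U_o}v_j\phi_j(\xi_j).$$
Lemma 4(ii) and (4) give $|(\mathbb E_+-\mathbb E_-)\bar\xi|\ge\tau^C$.

Let $\hat\xi$ be $\hat\theta/s$ clipped to $[-1,1]$. Clipping does not increase the error. Lemma 4(i) gives $|(\mathbb E_+-\mathbb E_-)\hat\xi|\le C/N$. Therefore, for $N\ge N_0$,
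$$\mathbb E_+|\hat\xi-\bar\xi|+\mathbb E_-|\hat\xi-\bar\xi|\ge\tau^C-C/N\ge\tau^C/2.$$
Some collection of datasets thus has error at least $s\tau^C/4$. As $\tau=e^{-Kr^\star}$ and $r^\star\ge1$, this is the claim. ∎

### A.3 Proof of Theorem 2

Constants now depend on $\Delta,\mu,\lambda,p$. Let $\mathcal R_j(u)$ be the solution $\theta$ of $(1+q)\theta+\mu\nabla f_j(\theta)=u$. By monotonicity of $\nabla f_j$, this map is $\gamma$-Lipschitz, and changing one record changes its value by at most $2\mu/m$. Equation (1) reads $\Theta_j^\star=\mathcal R_j((P\Theta^\star)_j)$, and it implies $\|\Theta_j^\star\|\le\mu/q$.

The protocol runs in rounds, which agents can implement by waiting for their neighbors. Relaying messages has no privacy cost.

**Pilot stage.** Choose $T$ with $\gamma^T\le s$ and start from $z^0=0$. For $0\le l<T$, agent $j$ publishes
$$z_j^{l+1}=\mathcal R_j((Pz^l)_j)+\mathrm{Laplace}\Big(0,\frac{2\mu\sqrt p}{m\epsilon_l}\Big)^p,\qquad\epsilon_l=\frac\epsilon2(1-\sqrt\gamma)\gamma^{(T-1-l)/2}.$$
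This stage is $(\epsilon/2,0)$-private.

Use the Orlicz norm $\|Y\|_{\psi_1}=\inf\{a>0:\mathbb Ee^{\|Y\|/a}\le2\}$, and put $e_l=\max_j\|z_j^l-\Theta_j^\star\|_{\psi_1}$. The triangle inequality gives
$$e_{l+1}\le\gamma e_l+Cs\gamma^{-(T-1-l)/2}.$$
Since $e_0\le C$, the pilot $z=z^T$ satisfies
$$\max_j\|z_j-\Theta_j^\star\|_{\psi_1}\le Cs.\tag{9}$$

**The refinement that is not run.** Fix an agent $i$ and an integer $t\ge1$. Put $D_0=\sqrt p/(\sqrt\gamma-\gamma)$ and $\rho_l=\Lambda ts\gamma^{l/2}$, where $\Lambda$ is a large constant. Start from $y^0=z$. For $0\le l<t$ and $j\in B(i,t-l-1)$, set
$$y_j^{l+1}=y_j^l+\rho_l\sigma_j^l.$$
The integer vector $\sigma_j^l$ is obtained from $(\mathcal R_j((Py^l)_j)-y_j^l)/\rho_l$ as follows. Each coordinate is clipped to $[-\lceil2D_0\rceil,\lceil2D_0\rceil]$ and then rounded to an adjacent integer, independently and without bias. In particular, $\|y_i^t-z_i\|\le Cts$ always.

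**Lemma 5.** $\mathbb E\|y_i^t-\Theta_i^\star\|\le Cse^{-ct}$.

*Proof.* By (9) and a union bound, for large $\Lambda$, with probability at least $1-e^{-2t}$ we have $\|z_j-\Theta_j^\star\|\le D_0\rho_0$ throughout $B(i,t)$.

On this event, induction gives $\|y_j^l-\Theta_j^\star\|\le D_0\rho_l$ throughout $B(i,t-l)$. Indeed, for $j\in B(i,t-l-1)$, the point $\mathcal R_j((Py^l)_j)$ is within $\gamma D_0\rho_l$ of $\Theta_j^\star$, so no clipping occurs. Rounding adds at most $\sqrt p\,\rho_l$, and $(\gamma D_0+\sqrt p)\rho_l=D_0\rho_{l+1}$.

Off this event the error is at most $Cts+\|z_i-\Theta_i^\star\|$. Cauchy–Schwarz and (9) bound the total expectation by $Cts(\gamma^{t/2}+e^{-t})$. ∎

**Correction stage.** Condition on the pilot stage and put $V_i=|B(i,t)|$. The array $\sigma=(\sigma_j^l)$ ranges over a public product set $\Sigma_i$ of size at most $e^{CtV_i}$. Together with $z$, it determines every $y_j^l$ without reference to the data. Its probability therefore factors as
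$$\prod_{j\in B(i,t-1)}L_{ij}(\sigma),$$
where $L_{ij}(\sigma)\in[0,1]$ depends on the data only through $S_j$.

Explicitly, $L_{ij}(\sigma)$ is a product of at most $pt$ factors $(1-|x-a|)_+$, where $x$ is a clipped coordinate and $a$ is the corresponding entry of $\sigma$. Its sensitivity is thus at most
$$\varsigma:=\frac{2\mu pt}{m\rho_t}\le\epsilon e^{Ct}.$$

Agent $i$ publishes an independent uniform element $\sigma$ of $\Sigma_i$. Each $j\in B(i,t-1)$ replies with $\tilde L_{ij}$, equal to $L_{ij}(\sigma)$ plus independent Laplace noise of scale $2\Delta^t\varsigma/\epsilon\le e^{Ct}$. Each agent answers at most $\Delta^t$ requests, so this stage is $(\epsilon/2,0)$-private. Define
$$\hat\theta_i=z_i+|\Sigma_i|\,\big(y_i^t(\sigma)-z_i\big)\prod_j\tilde L_{ij}.$$
Given $z$, these vectors are independent. They satisfy
$$\mathbb E[\hat\theta_i\mid z]=\mathbb E[y_i^t\mid z],\qquad\mathbb E\big[\|\hat\theta_i-z_i\|^2\mid z\big]\le s^2e^{C_1tV_i}\tag{10}$$
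for a constant $C_1\ge1$.

**Choice of radius.** Let $t=\lfloor(r^\star-1)/(2C_1)\rfloor$. If $t=0$, then $r^\star$ is bounded and averaging the pilots suffices.

Otherwise, call $i\in J$ *light* if $(r^\star-1)|B(i,r^\star-1)|\le\log N$. By minimality of $r^\star$, fewer than $e^{-(r^\star-1)}N$ agents of $J$ are not light. Run the correction for the light agents, set $\hat\theta_i=z_i$ for the others, and output $\hat\theta=\frac1N\sum_{i\in J}\hat\theta_i$.

For light agents, $C_1tV_i\le\frac12\log N$. By (10), the conditional variance of $\hat\theta$ is at most $s^2N^{-1/2}$. Combining this with Lemma 5 and (9),
$$\mathbb E\|\hat\theta-\bar\Theta_J\|\le Cs\big(N^{-1/4}+e^{-ct}+e^{-r^\star}\big).$$
Finally, $r^\star\le\sqrt{\log N}+1\le\frac14\log N+2$, so all three terms are $O(e^{-cr^\star})$. ∎

### A.4 Proof of Theorem 3

It suffices to take $p=2$. Use the construction of Section A.2 with $J$ the set of all agents, $\bar q=q+\mu$ and $v=\mathbf 1_{\mathcal O}$. Since $\bar q\in[\mu,\mu+1]$, its constants do not depend on $q$. Place its features in the first coordinate, and make two changes that do not depend on the gadget parameters:

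- Give every agent the additional block $((1,0),0)$. While $|\xi_i|\le1$, this adds $\mu\xi_i$ to the first coordinate of its equation and so turns $q$ into $\bar q$.
- In both original blocks of each center, use the feature $x_0(1,\kappa)$, where $\kappa=\tau^3\sqrt q$.

Each agent uses at most $3\nu\le m$ records, and every feature has $\ell_1$-norm at most one. Each gadget parameter still affects only $\nu$ records of one agent, so Lemma 4(i) continues to hold.

Write $\Theta_i^\star=s(\xi_i',\zeta_i)$. Let $F_o$ be the contribution of the two original blocks of a center $o$ to the first coordinate of its equation. Then $|F_o|\le2\mu x_0\le\mu$, and their contribution to the second coordinate is $\kappa F_o$. With $\Gamma^{(q)}=((1+q)I-P)^{-1}$, we get
$$\zeta_i=-\kappa\sum_{o\in\mathcal O}\Gamma^{(q)}_{io}F_o.\tag{11}$$
In particular, $|\kappa\zeta_i|\le\mu\kappa^2/q=\mu\tau^6$.

Hold $\zeta$ fixed and consider (6) with thresholds $u_o-\kappa\zeta_o\in[-2,2]$. Its solution has entries in $[-1/2,1/2]$, so the blocks act as described in Section A.2. It therefore solves the first-coordinate equations, and equals $\xi'$ by uniqueness.

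Let $\xi$ be the solution with the unshifted thresholds. Lemma 1 gives $\|\xi'-\xi\|_\infty\le C\tau^6$, and hence $|F_o-\phi_o(\xi_o)|\le C\tau^6$. By Lemma 4(ii),
$$(\mathbb E_+-\mathbb E_-)F_o\ge c\tau^5\quad\text{for every center }o.$$

Put $A_i=\sum_o\Gamma^{(q)}_{io}$. By (11), $|\zeta_i|\le\mu\kappa A_i$, and the two means of $\zeta_i$ differ by at least $c\tau^5\kappa A_i$. Let $\hat\zeta_i$ be the second coordinate of $\hat\Theta_i/s$, clipped to $[-\mu\kappa A_i,\mu\kappa A_i]$. For $n\ge n_0$, Lemma 4(i) gives
$$\mathbb E_+|\hat\zeta_i-\zeta_i|+\mathbb E_-|\hat\zeta_i-\zeta_i|\ge\kappa A_i(c\tau^5-C/n)\ge\tfrac c2\tau^5\kappa A_i.$$

The column sums of $\Gamma^{(q)}$ and (4) give $\frac1n\sum_iA_i\ge\tau^C/(\Delta q)$. Average over $i$ and substitute $\kappa=\tau^3\sqrt q$. Under one of the two priors, and hence on some datasets, the personal error is at least $c\,s\,\tau^{C+8}q^{-1/2}$. ∎

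### A.5 Proof of Proposition 2

We use the following result of Lacoste-Julien et al. (2012). Consider a $1$-strongly convex function on a closed convex set, with unbiased stochastic gradients of second moment at most $B^2$. Projected stochastic gradient descent with steps $2/(t+1)$ and linearly weighted averaging has expected excess value at most $2B^2/(T+1)$ after $T$ steps.

Return to $H$ and $\Gamma$ as defined in Section 2. The matrix $DH$ is symmetric, satisfies $DH\succeq qI$, and
$$\mathcal Q(\Theta)=\tfrac12\|\Theta\|_{DH}^2+\mu\sum_id_if_i(\Theta_i).$$
In the inner product defined by $DH$, the function $\mathcal Q$ is $1$-strongly convex and has gradient $\Theta+\mu\Gamma\nabla f(\Theta)$.

Run the method in this inner product, on the set $\{\max_i\|\Theta_i\|\le\mu/q\}$, which contains $\Theta^\star$. At each step, every agent publishes its gradient with Gaussian noise of variance $\sigma^2=CTs^2\log(1/\delta)$ per coordinate.

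By Bun and Steinke (2016), $T$ adaptive Gaussian releases of sensitivity $2/m$ are $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-private, where $\rho=2T/(m\sigma)^2$. For large $C$, the protocol is therefore $(\epsilon,\delta)$-private.

The stochastic gradients have second moment at most $B_0+\mu^2p\sigma^2\Delta\operatorname{tr}\Gamma$, where $B_0$ depends on neither $T$ nor the data. For large $T$, we obtain
$$\frac q2\sum_i\mathbb E\|\hat\Theta_i-\Theta_i^\star\|^2\le\mathbb E\,\mathcal Q(\hat\Theta)-\mathcal Q(\Theta^\star)\le Cs^2\log(1/\delta)\operatorname{tr}\Gamma.$$
Jensen's inequality gives the stated personal error. ∎
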